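\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}

\title{The Query Complexity of Pauli Transfer Matrix Learning\\ With Limited Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro proved that all entries of the Pauli transfer matrix of an $n$-qubit channel can be learned to accuracy $\eps$ from $\cO(n/\eps^4)$ queries with a quantum memory, and that $\Omega(4^n/\eps^2)$ queries are needed without one. We sharpen this separation in two ways.

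First, we show that the query complexity without quantum memory is $\Theta(4^n\eps^{-2}\min\{n,\log(1/\eps)\})$. Both bounds are new. The lower bound exceeds Caro's by a factor of up to $n$. The upper bound shows that adaptivity can remove the factor $n$ of the usual union bound, which had been conjectured to be necessary in Pauli shadow tomography.

Second, we show that the rate $n/\eps^4$ is optimal, up to a factor $\log(1/\eps)$, until the memory holds on the order of $n^2/(\eps^2\log(1/\eps))$ qubits. This applies for $\eps\geq 2^{-\sqrt n/20}$ and to sequential learners that keep their memory coherent throughout. Earlier quartic bounds required the memory to be erased after every $s=\cO(1/\eps)$ queries and decayed as $s^{-3}$.
\end{abstract}

\section{Introduction}

Full tomography of an $n$-qubit process takes exponentially many experiments, which motivates learning tasks that ask for less. One such task is to estimate every entry of the Pauli transfer matrix (PTM) of an unknown channel to additive accuracy $\eps$. Caro \cite[Theorem 1.1]{Car} proved that it separates learners with and without quantum memory. The former can solve it from $\cO(n/\eps^4)$ copies of the Choi state. The latter need $\Omega(4^n/\eps^2)$ queries, even with entangled inputs and full adaptivity.

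Each side of this separation leaves a gap. Without quantum memory, the best known algorithms make $\cO(n4^n/\eps^2)$ queries. The extra factor comes from a union bound, and for states it has been conjectured to be necessary \cite{CGY}. With quantum memory, Caro asked whether sequential access can improve the quartic dependence on $1/\eps$. Recent shadow tomography protocols \cite{JHL,GPSTW} achieve $\cO(n^2/\eps^2)$, but they measure all of their copies jointly, so their memory grows with $1/\eps$. We therefore ask:
\begin{center}
\textit{\textbf{(1)} How many queries does PTM learning take without quantum memory?}\\
\textit{\textbf{(2)} How much quantum memory does it take to improve on $n/\eps^4$?}
\end{center}

\subsection{Overview of the Results}

Let $\Q_m(n,\eps)$ be the least number of queries with which a learner with $m$ qubits of quantum memory can estimate all PTM entries of an arbitrary $n$-qubit channel to accuracy $\eps$, with probability at least $2/3$. Classical memory is free, and so are auxiliary systems used within one query. We assume $0<\eps\le 1/200$ throughout. Our first result answers Question (1) up to absolute constants.

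\begin{theorem}[PTM learning without quantum memory]\label{thm:main1}
For all $n\geq1$,
\[
\Q_0(n,\eps)=\Theta\left(\frac{4^n}{\eps^2}\,\min\Big\{n,\log\frac1\eps\Big\}\right).
\]
The upper bound uses only adaptive measurements on single copies of the Choi state. The lower bound holds even for doubly-stochastic, entanglement-breaking channels.
\end{theorem}

Thus the lower bound of \cite{Car} is tight only at constant accuracy, and the previous upper bound is tight only for exponentially small $\eps$. Our second result addresses Question (2).

\begin{theorem}[PTM learning with bounded quantum memory]\label{thm:main2}
There is a constant $c>0$ such that, for $\eps\geq2^{-\sqrt n/20}$,
\[
m\le \frac{c\,n^2}{\eps^2\log(1/\eps)}\qquad\Longrightarrow\qquad \Q_m(n,\eps)\geq\frac{c\,n}{\eps^4\log(1/\eps)} .
\]
\end{theorem}

Two-copy protocols \cite{CGY,KGKB} applied to the Choi state give $\Q_{2n}=\cO(n/\eps^4)$. Enlarging the memory from $2n$ qubits to the size in Theorem~\ref{thm:main2} therefore saves at most a factor $\cO(\log(1/\eps))$. On the other hand, $\cO(n^3/\eps^2)$ qubits suffice to run the protocols of \cite{JHL,GPSTW}, so the exponent of $\eps$ in our memory condition is optimal. Theorem~\ref{thm:memory} gives a version that also covers exponentially small $\eps$.

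\subsection{Techniques and Proof Overview}

\paragraph{Upper bound without quantum memory}
The standard algorithm measures every basis of a mutually unbiased family $\Theta(n/\eps^2)$ times. We instead build one measurement from a small random affine subspace of each basis. It tests, at a cost per basis that is independent of $n$, which bases contain a coefficient that a hypothesis state predicts badly. This is hashing in the spirit of Goldreich and Levin \cite{GL}, and we repeat it on the surviving bases as in elimination algorithms for bandits \cite{EMM}.

A union bound over the badly predicted coefficients would still cost a factor $\log n$. We avoid it through the additive structure of the Pauli spectrum: most large coefficients sit at sums of two fairly large ones, in many ways. A cheap partial search followed by taking sums thus finds all but $\operatorname{poly}(1/\eps)$ of them. We also use online learning of states \cite{ACHKN} and Bell measurements against a known state \cite{CGY,KGKB}.

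\paragraph{Lower bound without quantum memory}
We plant up to $\Theta(1/\eps)$ Pauli coefficients and delete one of them. The deleted one has no influence on the experiment, so an adaptive learner cannot concentrate on it. Fano's inequality then gives the logarithm.

\paragraph{Lower bound with bounded quantum memory}
We expand the learner's input in powers of a hidden Pauli. An exact remainder formula reduces the problem to bounding a single degree after compression to $m$ qubits. On two replicas, this quantity is controlled by a sum of projectors from the Clifford commutant \cite{GNW}. They nearly commute, and measuring them produces a random binary code. The memory bound forces the inner product on this code to have rank $\cO(1+m/n)$. Such a code has few words of low weight, and this count turns $\eps^2$ into $\eps^4$.

\subsection{Related Work}

\paragraph{Learning without quantum memory}
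For Pauli shadow tomography of $n$-qubit states, the known bounds were $\Omega(2^n/\eps^2)$ \cite{CCHL} and $\cO(n2^n/\eps^2)$. Chen, Gong and Ye \cite{CGY} characterize the complexity of any set of Paulis up to a logarithm of its size, and conjecture after their Theorem~6 that the factor $n$ is necessary. Theorem~\ref{thm:upper} disproves this for learners without memory whenever $\log(1/\eps)=o(n)$. Tight bounds that do contain a factor $n$ are known for non-adaptive estimation of the diagonal of the PTM \cite{CAH}.

\paragraph{Measurements on few copies}
Closest to Theorem~\ref{thm:main2} is the bound $\Omega(\min\{2^n/(s\eps^2),1/(s^3\eps^4)\})$ for measurements on $s<1/\eps$ copies at a time \cite{CGY}. Subramanian, Kwon and Jiang \cite{SKJ} prove an $\Omega(s^{-3}\eps^{-4})$ bound for transfer matrix learning with $s=\cO(1/\eps)$ parallel queries and large $n$. For $s=2$, lists of $M$ Paulis can require $\Omega(\eps^{-4}\log M)$ copies \cite{OM}. Our bound has no loss in $s$ up to $s=\Theta(n/(\eps^2\log(1/\eps)))$, see Remark~\ref{rem:blocks}.

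\paragraph{Persistent quantum memory}
The bound $\Omega(2^{(n-m)/3})$ of \cite{CCHL} allows the memory to persist, but it is vacuous once the memory holds one copy. Other results in this model concern stabilizer states \cite{AS} and low-weight Paulis \cite{TS,QMF}, again with less than one copy of memory. We use the hard states of \cite{CCHL} and treat memories that hold on the order of $n/(\eps^2\log(1/\eps))$ copies.

\subsection{Summary and Directions for Future Work}

We have determined the query complexity without quantum memory, and have determined it up to a factor $\log(1/\eps)$ over a wide range of memory sizes. Three questions remain open.
\begin{itemize}
\item Can the factors $\log(1/\eps)$ be removed from Theorem~\ref{thm:main2}?
\item Do $\cO(n/\eps^2)$ queries suffice with unlimited memory? We do not improve the upper bounds in that regime.
\item How many rounds of adaptivity does the rate in Theorem~\ref{thm:main1} require?
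\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation and the learning model. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:lower} contains both lower bounds. Two technical lemmata are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pauli Operators, Stabilizer Bases, and the Pauli Transfer Matrix}

On $\nu$ qubits, with $q=2^\nu$, we index the Hermitian Pauli strings by $a\in\F^{2\nu}$. Then $\sigma_a\sigma_b\in\{\pm1,\pm i\}\sigma_{a+b}$ and $\sigma_a\sigma_b=(-1)^{[a,b]}\sigma_b\sigma_a$, where $[\cdot,\cdot]$ is the symplectic form. Every state $\rho$ satisfies
\begin{equation}\label{eq:parseval}
\sum\nolimits_a\tr[\sigma_a\rho]^2\le q .
\end{equation}
A \emph{Lagrangian} is a $\nu$-dimensional subspace $L$ on which the form vanishes. Its joint eigenbasis $\{|x\rangle\}_{x\in\F^\nu}$ can be labeled so that the functions $x\mapsto\langle x|\sigma_a|x\rangle$, $a\in L$, are the characters of $\F^\nu$ up to signs. There are $q+1$ Lagrangians that partition the nonzero vectors \cite{BBRV}, and we call such a family a \emph{spread}. A \emph{random spread} is the image of a fixed one under a uniformly random symplectic map. Each of its members is a uniformly random Lagrangian.

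\begin{lemma}\label{lem:hit}
Let $L$ be a uniformly random Lagrangian. For distinct nonzero $a,b$, we have $\Pr[a\in L]=1/(q+1)$ and $\Pr[b\in L\mid a\in L]\le2/(q+2)$. Any set of $s\le q/2$ vectors meets $L$ with probability at least $s/(3q)$.
\end{lemma}
\begin{proof}
By Witt's theorem, all $q^2-1$ nonzero vectors are equally likely to lie in $L$. Given $a\in L$, the same holds for the $q^2/2-2$ vectors of $a^\perp\setminus\{0,a\}$, of which $L$ contains $q-2$. The last claim is trivial if the set contains $0$. Otherwise, inclusion-exclusion gives probability at least $\frac{s}{q+1}(1-\frac{s-1}{q+2})\geq\frac s{3q}$.
\end{proof}

An $n$-qubit channel $\cN$ has Choi state $\gamma=(\operatorname{id}\otimes\cN)(|\Omega\rangle\langle\Omega|)$, with $|\Omega\rangle$ the canonical maximally entangled state. Its PTM entries are
\begin{equation}\label{eq:ptm}
2^{-n}\tr[\sigma_a\cN(\sigma_b)]=\tr[(\sigma_b^\top\otimes\sigma_a)\gamma],\qquad\text{where }\sigma_b^\top=\pm\sigma_b .
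\end{equation}

\subsection{Learning Quantum Channels With Bounded Quantum Memory}

\begin{definition}[Learning with $m$ qubits of quantum memory]
The learner keeps an unlimited classical record and an $m$-qubit register. In each round, it applies a channel to the register to obtain an input for $\cN$ and an auxiliary system of any size. It then queries $\operatorname{id}\otimes\cN$ and applies an instrument, which returns a classical outcome and the new $m$-qubit register. All operations may depend on the record, and the output is computed from the final record.
\end{definition}

For $m=0$, this is the model of learning without quantum memory of \cite{CCHL,Car}.

\section{Optimal Pauli Transfer Matrix Learning Without Quantum Memory}\label{sec:upper}

By \eqref{eq:ptm}, the upper bound in Theorem~\ref{thm:main1} is the case $\nu=2n$ of the following result.

\begin{theorem}\label{thm:upper}
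Adaptive single-copy measurements on $\cO(2^\nu\eps^{-2}\min\{\nu,\log(1/\eps)\})$ copies of a $\nu$-qubit state $\rho$ suffice to estimate all $\tr[\sigma_a\rho]$ to accuracy $\eps$, with probability at least $2/3$.
\end{theorem}

The algorithm compares $\rho$ with a known hypothesis state $\tau$. We write
\[
r(a)=\tr[\sigma_a\rho],\quad h(a)=\tr[\sigma_a\tau],\quad e(a)=r(a)-h(a),\quad w(L)=\sum_{a\in L}\big(r(a)^2+h(a)^2\big).
\]
Note that $e(0)=0$ and $w(L)\geq2$. For uniformly random $L$ and $a\neq0$, Lemma~\ref{lem:hit} and \eqref{eq:parseval} give
\begin{equation}\label{eq:w}
\E\, w(L)\le4,\qquad \E[w(L)\mid a\in L]\le8 .
\end{equation}

To \emph{read} $L$ to accuracy $\theta$ means to estimate all $r(a)$, $a\in L$, by measuring $\cO(\nu/\theta^2)$ copies in the basis of $L$. By Hoeffding's inequality, a reading fails with probability at most $c_0/q^{2}$, for any desired constant $c_0>0$. We analyze an idealized run in which failed readings are replaced by exact values, and account for the difference at the end.

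The main subroutine tests many bases at once, more cheaply than reading them.

\begin{lemma}[Screening]\label{lem:screen}
Let $L_1,\dots,L_\ell$ be Lagrangians, $1\le\ell\le q+1$, and let $0<\theta,\delta\le1/2$. There is a procedure that measures $\cO(\ell\theta^{-2}\log\frac{q}{\ell\theta\delta})$ single copies and keeps or discards each $L_i$. With $e_i=\max_{a\in L_i}|e(a)|$, it satisfies:
\begin{enumerate}
\item If $e_i\geq\theta$, then $L_i$ is discarded with probability at most $\delta\, w(L_i)$.
\item $L_i$ is kept with probability at most $(\delta+32e_i/\theta^2)\,w(L_i)$.
\end{enumerate}
\end{lemma}

We prove this in Appendix~\ref{app:screen}. Repeated screening locates large errors.

\begin{lemma}[Search]\label{lem:search}
Let $0<\theta,\delta\le1/2$, and suppose that at most $q/\nu$ vectors satisfy $|e(a)|>\theta^2/\nu$. Let $L_1,\dots,L_\ell$, $\ell\le q+1$, be uniformly distributed, possibly dependent Lagrangians. Using $\cO(\ell\theta^{-2}\log\frac{q}{\ell\theta\delta})$ single copies in expectation, one can report vectors $a$ with $\theta$-accurate estimates of $r(a)$, such that:
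\begin{enumerate}
\item Every reported $a$ has $|e(a)|\geq\theta/2$.
\item Each $a$ with $|e(a)|\geq\theta$ is \emph{lost}, meaning that it lies in some $L_i$ but is not reported, with probability at most $8\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=1,\dots,J=\lceil\log_2\nu\rceil$, screen the surviving Lagrangians with parameters $\theta$ and $2^{-j}\delta$. Read the final survivors to accuracy $\theta/4$, and report the $a$ whose estimated $|e(a)|$ is at least $3\theta/4$. This gives the first property. If $|e(a)|\geq\theta$ and $a\in L_i$, then $L_i$ is discarded in some round with probability at most $\delta w(L_i)$. By \eqref{eq:w}, $a$ is lost with probability at most $8\delta\ell/(q+1)\le 8\delta$.

Let $\ell_j$ count the survivors of round $j$, with $\ell_0=\ell$. Each $L_i$ has $e_i>\theta^2/\nu$ with probability at most $1/\nu$. Hence, for $j\le J$,
\[
\E\,\ell_j\le\ell\big(1/\nu+4(2^{-j}+32/\nu)\big)=\cO(2^{-j}\ell).
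\]
The inequality $x\ln(y/x)\le y$, applied with $x=\ell_j$ and $y=2^{-j}\ell$, bounds the expected cost of round $j+1$ by $\cO\big(2^{-j}\ell\theta^{-2}(j+\log\frac q{\ell\theta\delta})\big)$. These costs sum to the claimed bound. The final readings cost $\cO(\E\ell_J\,\nu/\theta^2)=\cO(\ell/\theta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Reading a spread solves the problem with $\cO(q\nu/\eps^2)$ copies. It remains to achieve $\cO(q\eps^{-2}\log(1/\eps))$. Set
\[
\theta_0=\eps^2/16,\qquad\xi=\theta_0^2/\nu,\qquad K=\lceil\nu/\xi\rceil^5 .
\]
If $q<K^3$, then $\nu=\cO(\log(1/\eps))$ and reading a spread is already enough. So assume $q\geq K^3$.

\emph{Step 1: a hypothesis with few errors.}
Start from $\tau=I/q$, and let $R=\lceil18\nu/\xi^2\rceil$. In each phase, read $\lceil3(q/K)\ln(100R)\rceil$ independent uniform Lagrangians to accuracy $\xi/3$. If some estimate of an $e(a)$ has modulus at least $2\xi/3$ and sign $s$, replace $\tau$ by the state proportional to $\exp(\ln\tau+s\xi\sigma_a/3)$. Otherwise stop. This is the multiplicative weights update, as used in \cite{ACHKN}.

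At an update, $s\,e(a)\geq\xi/3$. By the Golden-Thompson inequality and Hoeffding's lemma, the relative entropy $D(\rho\|\tau)$ changes by at most $-s\,e(a)\xi/3+\xi^2/18\le-\xi^2/18$. It is initially at most $\nu\ln2$, so there are at most $R$ phases. They cost $\cO(R(q/K)\ln(R)\,\nu/\xi^2)=\cO(q)$ copies.

If more than $K$ vectors have $|e(a)|>\xi$, then by Lemma~\ref{lem:hit} a phase stops with probability at most $1/(100R)$. So with probability at least $0.99$ the final $\tau$ satisfies
\begin{equation}\label{eq:good}
|\{a:|e(a)|>\xi\}|\le K .
\end{equation}
Fix such a $\tau$. Lemma~\ref{lem:search} now applies whenever $\theta\geq\theta_0$.

\emph{Step 2: partial searches.}
For each power of two $p\in[1/K,\theta_0^3]$, search $2pq$ independent uniform Lagrangians with $\theta=\theta_0$ and $\delta=p^8$. The expected cost is $\sum_p\cO(pq\theta_0^{-2}\log(1/p))=\cO(q)$. Let $\mathcal F$ consist of $0$ and all reported vectors. By \eqref{eq:good}, $|\mathcal F|\le K+1$.

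\emph{Step 3: taking sums.}
Let $\mathcal G=\{g:|h(g)|\geq\theta_0\}$, which contains $0$. For each $b\in\mathcal F+\mathcal F$, repeat the following experiment. Measure $\sigma_b$ projectively on a copy of $\rho$, prepare $\tau$, and measure the two systems in the Bell basis. This is a single-copy measurement of $\rho$. If $[b,g]=0$, the first outcome times the observed eigenvalue of $\sigma_g\otimes\sigma_g$ has mean
\[
\tr[\sigma_b\sigma_g\rho]\,h(g)=\pm r(b+g)h(g),
\]
with a known sign. Thus $\cO(\nu/(\theta_0\eps)^2)$ repetitions give $\eps$-accurate estimates of $r(b+g)$ for all $g\in\mathcal G$ with $[b,g]=0$. We count these estimates as a reading, and call the vectors $b+g$ \emph{covered}. The step costs $\cO(K^3)=\cO(q)$ copies.

We claim that
\begin{equation}\label{eq:uncovered}
\E\,|\{a: |e(a)|>\eps,\ a\text{ is not covered}\}|=\cO(\eps^{-26}).
\end{equation}
If $|e(a)|>\eps$ and $|r(a)|\le\eps/2$, then $a\in\mathcal G$, so $a$ is covered. It remains to consider
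\[
\mathcal B=\{a:|e(a)|>\eps,\ |r(a)|>\eps/2\},\qquad|\mathcal B|\le K.
\]
Call $a,b\in\mathcal B$ neighbors if $[a,b]=0$ and $|r(a+b)|\geq2\theta_0$. Let $\Delta_a$ be the number of neighbors of $a$, including $a$ itself. Given $s$ pairwise non-neighboring vectors, let $H$ be the sum of their operators $\operatorname{sgn}(r(a))\sigma_a$. Anticommuting pairs cancel in $H^2$, so
\[
s^2\eps^2/4\le\tr[\rho H]^2\le\tr[\rho H^2]\le s+s^2\eps^2/8 ,
\]
and $s\le8/\eps^2$. In a random ordering of $\mathcal B$, the vectors that come first among their neighbors are pairwise non-neighboring. Taking the expectation of their number gives the Caro-Wei bound (see \cite{AlSp})
\begin{equation}\label{eq:carowei}
\sum\nolimits_{a\in\mathcal B}1/\Delta_a\le8/\eps^2 .
\end{equation}

Fix $a\in\mathcal B$. We show that $a$ is uncovered with probability $\cO(\theta_0^{-12}/\Delta_a)$, which together with \eqref{eq:carowei} proves \eqref{eq:uncovered}. Choose the power of two $p$ with $p^{-4}\le\Delta_a<16p^{-4}$. If $p>\theta_0^3$, the bound is trivial. Otherwise $p$ is used in Step~2.

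Take $p^{-4}$ neighbors of $a$ and split them into $p^{-2}$ groups of size $p^{-2}$. By Lemma~\ref{lem:hit}, the first $pq$ Lagrangians miss any given group with probability at most $\exp(-1/(3p))$. If they miss no group, they contain $p^{-2}$ of these neighbors $b$. The other $pq$ Lagrangians then miss all the corresponding $a+b$ with probability at most $\exp(-1/(3p))$. Moreover, among the at most $2p^{-4}$ vectors $b$ and $a+b$, one with $|e|\geq\theta_0$ is lost with probability at most $16p^4$.

So with probability $1-\cO(p^4)=1-\cO(1/\Delta_a)$, there is a neighbor $b\in\mathcal F$ for which either $a+b\in\mathcal F$ or $|e(a+b)|<\theta_0$. In the first case, $a\in\mathcal F+\mathcal F$. In the second, $a+b\in\mathcal G$ and $[b,a+b]=0$. Either way, $a$ is covered.

\emph{Step 4: one full search.}
Search an independent random spread with $\theta=\eps$ and $\delta=c_1\eps^{26}$, for a small constant $c_1$. The expected cost is $\cO(q\eps^{-2}\log(1/\eps))$. Output the available estimate for every covered or reported $a$, and $h(a)$ for all others. The output is wrong only if an uncovered $a$ with $|e(a)|>\eps$ is lost in this step. By \eqref{eq:uncovered}, this has probability at most $0.01$.

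Finally, abort when the number of copies exceeds $100$ times our bound on its expectation. By Markov's inequality, this adds failure probability at most $0.01$. There are then $\cO(q^2)$ readings, so for small $c_0$ the actual and idealized runs differ with probability at most $0.01$.
\end{proof}

\section{Query Complexity Lower Bounds For Pauli Transfer Matrix Learning}\label{sec:lower}

Throughout this section, $\eta=3\eps$ and $d=2^n$.

\subsection{Lower Bound Without Quantum Memory}

The next result completes the proof of Theorem~\ref{thm:main1}.

\begin{theorem}
Let $K=\min\{\lfloor1/(6\eps)\rfloor,4^n\}$. Then $\Q_0(n,\eps)\geq4^n\ln(K)/(324\eps^2)$, even for doubly-stochastic, entanglement-breaking channels.
\end{theorem}
\begin{proof}
Let $\mathcal P=\{\sigma_b\otimes\sigma_a:a,b\neq0\}$. For $X\subseteq\mathcal P$ with $|X|\le K$, put
\[
H_X=\eta\sum\nolimits_{P\in X}P,\qquad\gamma_X=(I+H_X)/d^2 .
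\]
Then $\|H_X\|\le1/2$, and $\gamma_X$ is a mixture of $I/d^2$ and the states $(I+P)/d^2$. It is therefore separable with maximally mixed marginals, so it is the Choi state of a channel of the stated kind. Let $p_X$ be the law of the record $Y$ of a successful $T$-query learner on this channel.

We may assume pure inputs and rank-one measurements. Write the input of a round as $(A\otimes I)|\Omega\rangle$. The output is then $(A\otimes I)\gamma_X(A\otimes I)^\dagger$. Hence outcome $s$ has probability $w_s(1+\langle u_s|H_X|u_s\rangle)$, with unit vectors $u_s$ and weights $w_s\geq0$ determined by the earlier record. Taking $X=\emptyset$ shows that $\sum_sw_s=1$.

Choose a uniformly random $K$-set $X$ and a uniformly random $P\in X$, and run the learner on the channel for $X\setminus\{P\}$. Given $X$, a successful output identifies $P$. Since $K\geq4$, Fano's inequality yields
\[
\tfrac16\ln K\le\tfrac23\ln K-\ln2\le I(P:Y\mid X)\le\E\, D(p_{X\setminus\{P\}}\|p_X).
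\]
Expand the divergence by the chain rule. The contribution of a round is at most its $\chi^2$-divergence, which is at most $2\eta^2\sum_sw_s\langle u_s|P|u_s\rangle^2$, averaged over an earlier record drawn from $p_{X\setminus\{P\}}$. Given $X\setminus\{P\}$ and this record, $P$ is uniform over $(d^2-1)^2-K+1\geq d^4/3$ Paulis. By \eqref{eq:parseval}, each round thus contributes at most $6\eta^2/d^2$. We conclude that $\ln K\le36T\eta^2/d^2$.
\end{proof}

\subsection{Lower Bound With Bounded Quantum Memory}

\begin{theorem}\label{thm:memory}
Let $k$ be an integer with $6\le k\le n/(64\log_2(1/\eps))$, and let $\lambda=64(3\eps)^{2-6/k}$. If $m\le nk/(4\lambda)$, then $\Q_m(n,\eps)>k/\lambda^2$.
\end{theorem}

Theorem~\ref{thm:main2} follows by taking $k=\lfloor n/(64\log_2(1/\eps))\rfloor$. Indeed, for $\eps\geq2^{-\sqrt n/20}$ we have $k\geq\log_2(1/\eps)\geq6$, so $\lambda=\Theta(\eps^2)$.

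For $S\subseteq[t]$, let $\sigma_a^S$ act on $t$ registers of $n$ qubits, as $\sigma_a$ on those in $S$ and as the identity on the others. Put $E_{t,k}(a)=\sum_{|S|=k}\sigma_a^S$. The next lemma, proved in Appendix~\ref{app:level}, bounds how much of this operator survives compression.

\begin{lemma}[Compression]\label{lem:level}
Let $n\geq8$ and $\binom tk\le d^{1/16}$. Let $\Lambda$ be any channel from $t$ registers of $n$ qubits to a classical register and $m$ qubits. For $0<\lambda\le1$ and uniform $a\in\F^{2n}$,
\[
\E_a\big\|\Lambda\big(d^{-t}E_{t,k}(a)\big)\big\|_1^2\le2\lambda^{-k}\exp\big(t\lambda^2/2+(4m/n+5)\lambda\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
For $a\neq0$, let $\rho_a=(I+\eta\sigma_a)/d$ and $\cN_a(X)=\tr[X]\rho_a$. The PTM of $\cN_a$, known to accuracy $\eps$, determines $a$. A query just supplies a copy of $\rho_a$. So a successful $T$-query learner defines a POVM $\{M_a\}$ with $\tr[M_a\rho_a^{\otimes T}]\geq2/3$ for all $a\neq0$. For every $t$, this POVM can be implemented by first applying to the first $t$ copies a channel $\Lambda_t$ as in Lemma~\ref{lem:level}, namely the first $t$ rounds.

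Suppose that $T\le k/\lambda^2$. Since $64\eta^2\le\lambda\le1$, we have $T\eta^4\le k/4096$ and
\begin{equation}\label{eq:count}
\sum_{j\le k}\binom Tj\le\eta^{-4k}(1+\eta^4)^T\le\eps^{-4k}\le d^{1/16}.
\end{equation}
Expand $\rho_a^{\otimes T}=d^{-T}\sum_S\eta^{|S|}\sigma_a^S$, and group the sets with $|S|>k$ by their $(k+1)$-st smallest element $t+1$. This gives
\[
\rho_a^{\otimes T}=\sum_{j\le k}\eta^j\frac{E_{T,j}(a)}{d^T}+\eta^{k+1}\sum_{t=k}^{T-1}\frac{E_{t,k}(a)}{d^t}\otimes\frac{\sigma_a}{d}\otimes\rho_a^{\otimes(T-t-1)} .
\]
The first sum has operator norm at most $d^{1/16-T}$, and $\sum_a\tr M_a\le d^T$. The $t$-th summand of the second sum has overlap at most $\|\Lambda_t(d^{-t}E_{t,k}(a))\|_1$ with $M_a$, because its other tensor factors have trace norm one. By \eqref{eq:count}, Lemma~\ref{lem:level} applies for every $t\le T$. Together with Jensen's inequality, it gives
\[
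\tfrac23(1-d^{-2})\le d^{-2}\sum_{a\neq0}\tr[M_a\rho_a^{\otimes T}]\le d^{1/16-2}+\sqrt2\,T\eta^{k+1}\lambda^{-k/2}e^{3k/4+5/2}.
\]
The last term equals $\sqrt2\,T\eta^4\,8^{-k}e^{3k/4+5/2}\le k3^{-k}/200$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:blocks}
Consider a protocol with unlimited auxiliary systems that measures all of its registers after every $s$ queries, made in parallel or in sequence. On the channels $\cN_a$, it can be simulated by storing $s$ copies of $\rho_a$. So Theorem~\ref{thm:main2} applies to it whenever $s\le cn/(\eps^2\log(1/\eps))$.
\end{remark}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

Let $B$ be the least power of two with $B\geq(Cq/(\ell\theta\delta))^4$, where $C$ is a large constant. If $B\geq q$, we can afford to measure each basis $\cO(\theta^{-2}\log(q/\delta))$ times. This estimates $e_i$ to accuracy $\theta/4$ with probability at least $1-\delta$. Keeping $L_i$ when the estimate is at least $\theta/2$ then gives both properties. So assume $B\le q/2$.

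\paragraph{The measurement.}
Independently for each $i$, choose a uniformly random affine subspace $A_i\subseteq\F^\nu$ with $B$ points. Let $\Pi_i$ project onto the corresponding vectors in the basis of $L_i$. Then $\E\,\Pi_i=\beta I$ with $\beta=B/q$. Define
\[
\mu=\ell\beta\geq B^{3/4},\qquad F=\sum\nolimits_i\Pi_i,\qquad G=2\mu(F+\mu)^{-1}.
\]
The operators $\mu^{-1}G|x\rangle\langle x|G$, indexed by $(i,x)$ with $x\in A_i$, sum to $4\mu F(F+\mu)^{-2}\le I$. Complete them to a POVM, and measure it on $\lceil C\ell\theta^{-2}\ln(B/\delta)\rceil$ copies.

Fix $i$, and write $A,\Pi,w$ for $A_i,\Pi_i,w(L_i)$. Let $\langle\cdot\rangle_A$ denote the average over $A$. In the basis of $L_i$, put
\[
p(x)=q\langle x|\rho|x\rangle,\qquad\tilde p(x)=q\langle x|G\rho G|x\rangle,\qquad f(x)=q\langle x|(\rho-\tau)|x\rangle .
\]
The Fourier coefficients of $f$ are $\pm e(a)$, $a\in L_i$. By Parseval, $\E_xf^2\le2w$ and $\E_xp^2\le w$. Also, $\E_xp=1$.

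For a character $\chi$, consider the statistic that equals $\ell\chi(x)$ on outcome $(i,x)$ and is zero otherwise. It has mean $\langle\tilde p\chi\rangle_A$ and second moment $\ell\langle\tilde p\rangle_A$. Let $z_\chi$ be its empirical mean minus the known number $\langle(p-f)\chi\rangle_A$. We keep $L_i$ if and only if $\max_\chi|z_\chi|\geq\theta/2$.

\paragraph{The effect of $G$.}
Let $F'=F-\Pi$ and $G'=2\mu(F'+\mu)^{-1}$, which are independent of $\Pi$. The resolvent identity gives $G=G'-G\Pi G'/(2\mu)$, and $\|G\|,\|G'\|\le2$. Thus
\[
Z:=\|\Pi(G-I)\sqrt\rho\|_2\le\|\Pi(G'-I)\sqrt\rho\|_2+\mu^{-1}\|\Pi G'\sqrt\rho\|_2 .
\]
We have $(G'-I)^2\le(F'-\mu)^2/\mu^2$ and $\E(F'-\mu)^2=((\ell-1)\beta(1-\beta)+\beta^2)I\le\mu I$. Hence $\E Z^2\le2\beta(1/\mu+4/\mu^2)\le10\beta/\mu$. By Cauchy-Schwarz, $\langle|\tilde p-p|\rangle_A\le\beta^{-1}Z(Z+2\|\Pi\sqrt\rho\|_2)$. Since $\E\|\Pi\sqrt\rho\|_2^2=\beta$, we obtain
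\begin{equation}\label{eq:filter}
\E\langle|\tilde p-p|\rangle_A\le17/\sqrt\mu .
\end{equation}

\paragraph{The effect of restricting to $A$.}
A uniformly random affine map $\phi:\F^{\log_2B}\to\F^\nu$ is injective with probability at least $1/2$, and its image is then distributed as $A$. Replacing $A$ by $\phi$ therefore costs at most a factor two in the expectation of a nonnegative quantity. Any three values of $\phi$ at distinct points are independent and uniform. In particular, for every real function $g$,
\begin{equation}\label{eq:cheb}
\E\big(\langle g\rangle_A-\E_xg\big)^2\le2\,\E_xg^2/B .
\end{equation}
Let $c(u)=\E_yf(\phi(y))f(\phi(y+u))$. Every squared Fourier coefficient of $f\circ\phi$ is a Fourier coefficient of $c$, and so is at most $\E_u|c(u)|$. We have $\E\, c(0)\le2w$. For $u\neq0$, expand $c(u)^2$ as an average over $y,y'$ and separate the case $y'\in\{y,y+u\}$. This gives
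\[
\E\, c(u)^2\le\sum_{a\in L_i}e(a)^4+\frac2B(2w)^2\le2we_i^2+\frac{8w^2}B .
\]
Since $w\geq2$, it follows that
\begin{equation}\label{eq:u2}
\E\max\nolimits_\chi\langle f\chi\rangle_A^2\le2w\big(e_i+5/\sqrt B\big).
\end{equation}

\paragraph{Conclusion.}
Take $C$ large. By \eqref{eq:filter} and \eqref{eq:cheb}, both $\langle|\tilde p-p|\rangle_A\le\theta/8$ and $\langle p\rangle_A\le3/2$ hold, except with probability $\delta w/4$. In that case $\langle\tilde p\rangle_A\le2$. Up to sign, the characters have only $B$ distinct restrictions to $A$. By Bernstein's inequality and a union bound, all empirical means are then $\theta/8$-accurate, except with probability $\delta/4$. Altogether,
\[
\Pr\big[\max\nolimits_\chi|z_\chi-\langle f\chi\rangle_A|>\theta/4\big]\le\delta w/2 .
\]
If $e_i\geq\theta$, let $\chi$ attain $e_i$. By \eqref{eq:cheb}, $|\langle f\chi\rangle_A|\geq3\theta/4$ except with probability $64w/(B\theta^2)\le\delta w/2$. This proves the first property. By \eqref{eq:u2}, the event $\max_\chi|\langle f\chi\rangle_A|\geq\theta/4$ has probability at most $32we_i/\theta^2+\delta w/2$. This proves the second.\qed

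\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

We identify subsets of $[t]$ with vectors in $\F^t$. The first ingredient extends the familiar fact that a self-orthogonal code has two disjoint information sets.

\begin{lemma}\label{lem:code}
Let $D\subseteq\F^t$ be a subspace on which the inner product has rank at most $\kappa$. Then $\sum_{S\in D}\lambda^{|S|}\le\exp(t\lambda^2/2+\kappa\lambda)$ for $0<\lambda\le1$.
\end{lemma}
\begin{proof}
After permuting coordinates, $D$ has a generator matrix $(I\,|\,A)$. Its Gram matrix is $I+AA^\top$, so $A$ has rank at least $\dim D-\kappa$. Let $J_2$ index a maximal independent set of columns of $A$. Complete these to a basis by a set $J_0$ of at most $\kappa$ columns of $I$, and let $J_1$ index the other columns of $I$. For $i=1,2$, a word of $D$ is determined by its restriction to $J_0\cup J_i$. By Cauchy-Schwarz,
\[
\sum_{S\in D}\lambda^{|S|}\le\prod_{i=1}^2\Big(\sum_{S\in D}\lambda^{2|S\cap J_i|+|S\cap J_0|}\Big)^{1/2}\le(1+\lambda^2)^{t/2}(1+\lambda)^\kappa .\qedhere
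\]
\end{proof}

Next we introduce the projectors. For $U=(S,S')\in\F^t\times\F^t$, let $W_U(a)=\sigma_a^S\otimes\overline{\sigma_a^{S'}}$. Then
\begin{equation}\label{eq:comm}
W_U(a)W_V(a)=W_{U+V}(a),\qquad W_U(a)W_V(b)=(-1)^{(U\cdot V)[a,b]}W_V(b)W_U(a).
\end{equation}
Call $U$ \emph{balanced} if $|S|\equiv|S'|\pmod4$. In that case the phases cancel in $W_U(a)W_U(b)$, so $W_U$ is a representation of $\F^{2n}$ and $\Pi_U=\E_aW_U(a)$ is an orthogonal projector.

A \emph{code} is a subspace $C$ spanned by pairwise orthogonal balanced vectors. All of its elements are balanced and pairwise orthogonal. By \eqref{eq:comm}, their projectors commute, and $\Pi_C=\prod_{U\in C}\Pi_U$ equals the product over any spanning set. Let $\rk C$ be the rank of the bilinear form on $C$ given by the inner product of first components. By orthogonality, the second components give the same form.

\begin{lemma}\label{lem:proj}
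(i) If $U,V$ are balanced and $U\cdot V=1$, then $\|\Pi_U\Pi_V\|\le1/d$.

(ii) If $C$ is a code and $v$ is a unit vector of Schmidt rank at most $2^m$, then $\langle v|\Pi_C|v\rangle\le2^md^{-\rk C}$.
\end{lemma}
\begin{proof}
(i) For $b\neq0$, $W_V(b)$ anticommutes with some $W_U(a)$, so $\Pi_UW_V(b)\Pi_U=0$. Thus $\Pi_U\Pi_V\Pi_U=d^{-2}\Pi_U$.

(ii) Let $r=\rk C$. Choose $U_i=(S_i,S_i')\in C$, $i\le r$, such that the matrix $(S_i\cdot S_j)$ is nonsingular. Then
\[
\Pi_C\le\prod\nolimits_i\Pi_{U_i}=\E_{a_1,\dots,a_r}\,P\otimes P',\qquad P=\prod\nolimits_i\sigma_{a_i}^{S_i},\quad P'=\prod\nolimits_i\overline{\sigma_{a_i}^{S_i'}} .
\]
The commutation form $\sum_{i,j}(S_i\cdot S_j)[a_i,b_j]$ of the operators $P$ is nondegenerate. So, up to phases and a fixed Clifford unitary, $P$ is a uniformly random Pauli on the first $nr$ qubits. For unit vectors $x,y$, Parseval gives $\E|\langle x|P|y\rangle|^2\le d^{-r}$, because a partial trace of $|y\rangle\langle x|$ has Hilbert-Schmidt norm at most one. The same holds for $P'$. Expanding $v$ with Schmidt coefficients $s_\alpha$ and applying Cauchy-Schwarz gives $\langle v|\Pi_C|v\rangle\le(\sum_\alpha s_\alpha)^2d^{-r}\le2^md^{-r}$.
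\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
\emph{Step 1: two replicas.}
Refining the classical register can only increase the trace norm. So assume $\Lambda(X)=\bigoplus_yK_yXK_y^\dagger$, with each $K_y$ of rank at most $2^m$. Write $d^{-t}K_y^\dagger K_y=p_y\varrho_y$ with states $\varrho_y$, and set
\[
|v_y\rangle=(\sqrt{\varrho_y}\otimes I)\sum\nolimits_i|ii\rangle,\qquad\omega=\sum\nolimits_yp_y|v_y\rangle\langle v_y| .
\]
Each $v_y$ has Schmidt rank at most $2^m$, and both marginals of $\omega$ are maximally mixed. For Hermitian $X$, the inequalities of H\"older and Jensen give
\[
\|\Lambda(d^{-t}X)\|_1=\sum_yp_y\|\varrho_y^{1/2}X\varrho_y^{1/2}\|_1\le\sum_yp_y\|\varrho_y^{1/4}X\varrho_y^{1/4}\|_2\le\tr[\omega(X\otimes\overline X)]^{1/2}.
\]
Let $\mathcal U$ be the set of pairs of $k$-subsets of $[t]$. These pairs are balanced, and $N=|\mathcal U|\le d^{1/8}$. We obtain
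\begin{equation}\label{eq:replica}
\E_a\|\Lambda(d^{-t}E_{t,k}(a))\|_1^2\le\sum_{U\in\mathcal U}\tr[\omega\Pi_U].
\end{equation}

\emph{Step 2: measuring the projectors.}
Starting from $\omega$, measure $\{\Pi_U,I-\Pi_U\}$ for all $U\in\mathcal U$ in a fixed order. Let $\cA$ be the random set of accepted $U$, let $\omega_\cA$ be the normalized final state, and let $\omega'=\E\,\omega_\cA$. Averaged over its outcome, one measurement acts as
\[
\mathcal D_U(X)=\tfrac12(X+R_UXR_U),\qquad R_U=I-2\Pi_U .
\]
For any code $C$, either $\Pi_U$ commutes with $\Pi_C$, or $\|\Pi_U\Pi_C\|\le1/d$ by Lemma~\ref{lem:proj}(i). In both cases,
\[
\|\mathcal D_U(\Pi_C)-\Pi_C\|=\|\Pi_U\Pi_C(I-\Pi_U)\|\le1/d.
\]
So a sequence of at most $N$ maps $\mathcal D_U$ changes $\tr[X\Pi_C]$ by at most $N/d$, for any subnormalized state $X$. Apply this to the measurements before $U$, and to those that follow an acceptance of $U$. Summing over $U$ gives
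\begin{equation}\label{eq:seq}
\sum_{U\in\mathcal U}\tr[\omega\Pi_U]\le\E|\cA|+\frac{N^2}d,\qquad\E\sum_{U\in\cA}\tr[\omega_\cA(I-\Pi_U)]\le\frac{N^2}d .
\end{equation}

Call $\cA$ \emph{stable} if the last sum is less than $1/2$. This fails with probability at most $2N^2/d$. The elements of a stable $\cA$ are pairwise orthogonal, since $U\cdot V=1$ implies $\Pi_U+\Pi_V\le(1+1/d)I$. So $\operatorname{span}\cA$ is a code. By a union bound for commuting projectors, its projector has expectation at least $1/2$ in $\omega_\cA$. Hence, for every fixed code $C$,
\begin{equation}\label{eq:contain}
\Pr[\cA\text{ is stable and }C\subseteq\operatorname{span}\cA]\le2\tr[\omega'\Pi_C].
\end{equation}

\emph{Step 3: the first components are distinct.}
If two elements of a stable $\cA$ have the same first component, their sum is a nonzero balanced vector $V=(0,S')$. At most $N$ vectors $V$ can arise in this way. Each has $\tr[\omega\Pi_V]=d^{-2}$, because the second marginal of $\omega$ is maximally mixed. By \eqref{eq:contain}, the event has probability at most $2N(d^{-2}+N/d)\le4N^2/d$.

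\emph{Step 4: the rank is small.}
For $X\geq0$, define
\[
\Phi(X)=\max_{\text{codes }C}\,d^{(\rk C)/2}\tr[X\Pi_C].
\]
Lemma~\ref{lem:proj}(ii) gives $\Phi(\omega)\le2^m$. We show that the measurements barely increase $\Phi$. If $U$ is orthogonal to $C$, then $R_U$ commutes with $\Pi_C$. Otherwise, $C$ is spanned by $C'=C\cap U^\perp$ and some $V$ with $U\cdot V=1$. Then $\Pi_C\Pi_U=\Pi_V\Pi_U\Pi_{C'}$ and $\rk C'\geq\rk C-2$, so
\[
\|\Pi_CR_U\sqrt X\|_2\le\|\Pi_C\sqrt X\|_2+\frac2d\|\Pi_{C'}\sqrt X\|_2\le\Big(1+\frac2{\sqrt d}\Big)\big(d^{-(\rk C)/2}\Phi(X)\big)^{1/2}.
\]
Thus $\Phi(\mathcal D_U(X))\le(1+2/\sqrt d)^2\Phi(X)$. Since $n\geq8$, we get $\Phi(\omega')\le e^{4N/\sqrt d}2^m\le2^{m+1}$.

Let $\kappa=\lceil4m/n\rceil+4$. If $\cA$ is stable and $\rk\operatorname{span}\cA\geq\kappa$, then the Gram matrix of its first components has a nonsingular $\kappa\times\kappa$ submatrix. So at most $2\kappa$ elements of $\cA$ already span a code of rank at least $\kappa$. By \eqref{eq:contain} and a union bound, this has probability at most
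\[
N^{2\kappa}\,2^{m+2}d^{-\kappa/2}\le2^{m+2}d^{-\kappa/4}\le4/d .
\]

\emph{Step 5: counting.}
Except with probability $10N^2/d$, the first components of $\cA$ are distinct words of weight $k$, in a subspace on which the inner product has rank less than $\kappa$. Lemma~\ref{lem:code} then gives $|\cA|\le\lambda^{-k}\exp(t\lambda^2/2+\kappa\lambda)$. In all cases $|\cA|\le N$. By \eqref{eq:replica} and \eqref{eq:seq},
\[
\E_a\|\Lambda(d^{-t}E_{t,k}(a))\|_1^2\le\lambda^{-k}\exp(t\lambda^2/2+\kappa\lambda)+11N^3/d .
\]
The last term is at most $11d^{-5/8}\le1$, the first is at least $1$, and $\kappa\le4m/n+5$. This proves the lemma.
\end{proof}

\end{document}
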